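# Inverse Risk-Sensitive Reinforcement Learning Without Lipschitz Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents in Markov decision processes who apply a value function to their temporal differences. Existing guarantees for learning the parameters of such an agent require a smooth, Lipschitz value function, which excludes the value function of prospect theory. We give a necessary and sufficient condition, with the exact constant, for the optimal Q-function to be Lipschitz in the parameters. Under this condition and a mild nondegeneracy assumption, the gradient is the fixed point of a contraction whose modulus is the discount factor. The formula also holds almost everywhere along every Lipschitz curve of parameters. Both results apply to the prospect value function with arbitrary positive parameters. For the forward problem, an integral test determines exactly which strictly increasing value functions make Q-learning converge under all Robbins–Monro learning rates. A projected version always converges, with a finite-time bound.

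## I. Introduction

People judge outcomes against a reference point, and they weigh losses and gains differently. A model that is to predict their sequential decisions should reflect this. One such model, due to Mihatsch and Neuneier [3] and Shen et al. [2], passes the temporal difference of Q-learning through a nonlinear *value function*. The *forward* problem is to learn the optimal Q-function of this agent. The *inverse* problem is to recover the parameters $\theta$ of the value function from demonstrations.

Ratliff and Mazumdar [1] proposed a gradient method for the inverse problem. Their main theorem states that the optimal Q-function $Q^*_\theta$ is locally Lipschitz in $\theta$, and that its gradient almost everywhere solves a fixed-point equation. It requires a $C^1$ value function whose slope lies between positive constants $\varepsilon$ and $L$ on the relevant interval. The prospect value function [4] typically has infinite or zero slope at the reference point. It is therefore replaced in [1] by a regularized version, and the original is left without a guarantee.

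We remove these restrictions and identify what takes their place.

1. We characterize the families of value functions for which $Q^*_\theta$ is Lipschitz with a given constant (Theorem 3). Smoothness is neither necessary nor sufficient.
2. We compute the gradient by a $\gamma$-contraction, allowing infinite slopes, zero slopes and kinks (Theorem 4). The formula remains valid along curves that lie entirely inside the exceptional null set.
3. We give a necessary and sufficient growth condition for convergence of Q-learning (Theorem 1), and a finite-time bound for its projected version (Theorem 2). Neither result requires continuity.

Section II treats the forward problem and Section III the inverse problem. Section IV contains examples, Section V compares with earlier work, and Section VI discusses limitations. Proofs are in the Appendix.

## II. Risk-Sensitive Reinforcement Learning

### A. Markov Decision Process

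A Markov decision process (MDP) has a finite state space $X$, finite nonempty action sets $A(x)$, and a discount factor $\gamma\in(0,1)$, which is fixed throughout. Let $\mathcal I$ be the set of state–action pairs. At $i\in\mathcal I$, the reward and next state $(r,X')$ have joint law $\mu_i$, with $|r|\le M$. We write $\mathbb E_i$ for expectation under $\mu_i$. The norm on Q-functions is the maximum norm, and the norm on $\mathbb R^d$ is Euclidean.

### B. Value Functions and Valuation Functions

Given a value function $v$ and an acceptance level $v_0$, put $u=v-v_0$.

**Assumption 1.** The function $u:\mathbb R\to\mathbb R$ is strictly increasing, and $u(\bar y)=0$ for some $\bar y$.

The principal example is the prospect value function
$$
v(y)=\begin{cases}k_+y^{\zeta_+},&y>0,\\ -k_-(-y)^{\zeta_-},&y\le0,\end{cases}\qquad k_\pm,\zeta_\pm>0. \tag{1}
$$
Another is the entropic function $u(y)=(e^{\lambda y}-1)/\lambda$, with $\lambda\neq0$.

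A bounded random outcome $Y$ is valued by its utility-based shortfall [5], [2],
$$\mathcal V(Y)=\sup\{z:\mathbb E\,u(Y-z)\ge0\}.$$
By strict monotonicity, $\mathbb E\,u(Y-z)$ is positive for $z<\mathcal V(Y)$ and negative for $z>\mathcal V(Y)$. If $u$ is continuous, it vanishes at $z=\mathcal V(Y)$. The map $\mathcal V$ is monotone, $\mathcal V(Y+c)=\mathcal V(Y)+c$, and $\mathcal V(0)=-\bar y$.

Define $(BQ)(i)=\mathcal V(r+\gamma\max_aQ(X',a))$, computed under $\mu_i$. Then $B$ is monotone and $B(Q+c)=BQ+\gamma c$ for constants $c$. Hence $B$ is a $\gamma$-contraction. Its fixed point is the optimal Q-function $Q^*$, and we put $V^*(x)=\max_aQ^*(x,a)$. Iterating $B$ gives
$$
BQ\le Q+c\quad\Longrightarrow\quad Q^*\le Q+\frac c{1-\gamma}, \tag{2}
$$
and the same holds with both inequalities reversed. Taking $Q=0$ yields $\|Q^*+\bar y/(1-\gamma)\|\le M/(1-\gamma)$.

The temporal difference at the optimum, under $\mu_i$, is
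$$Y_i=r+\gamma V^*(X')-Q^*(i).$$
It satisfies
$$
\mathcal V(Y_i)=0,\qquad |Y_i-\bar y|\le\Delta:=\frac{2M}{1-\gamma}. \tag{3}
$$
In particular, the *margin*
$$
m(\delta)=\min_i\min\{\mathbb E_iu(Y_i+\delta),\,-\mathbb E_iu(Y_i-\delta)\}
$$
is positive for every $\delta>0$.

Replacing $u(y)$ by $u(y-y_o)$ subtracts $y_o/(1-\gamma)$ from every entry of $Q^*$. Nothing is lost, therefore, by placing the reference point of (1) at zero.

### C. Risk-Sensitive Q-Learning Convergence

Let $(\mathcal F_t)$ be a filtration. The visited pair $i_t$ and the learning rate $\alpha_t\ge0$ are $\mathcal F_t$-measurable. The observation $(r_t,x'_t)$ is $\mathcal F_{t+1}$-measurable, with conditional law $\mu_{i_t}$. Starting from a deterministic $Q_0$, the agent updates only the visited entry:
$$
Q_{t+1}(i_t)=Q_t(i_t)+\alpha_tu(y_t),\qquad y_t=r_t+\gamma\max_aQ_t(x'_t,a)-Q_t(i_t). \tag{4}
$$
With $\alpha_t(i)=\alpha_t\mathbf 1\{i_t=i\}$, the Robbins–Monro conditions are
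$$
\sum_t\alpha_t(i)=\infty,\qquad\sum_t\alpha_t(i)^2<\infty\qquad\text{almost surely, for all }i. \tag{5}
$$
The *projected procedure* fixes $K\ge(M+|\bar y|)/(1-\gamma)$, starts from $\|Q_0\|\le K$, and clips each update to $[-K,K]$.

Shen et al. [2] proved that (4) converges under (5) when all difference quotients of $u$ lie in some $[\varepsilon,L]\subset(0,\infty)$. In fact, only the growth of
$$W(R)=u(\bar y+R)-u(\bar y-R)$$
matters.

**Theorem 1 (Q-learning convergence).** *Let Assumption 1 hold.*

*(a) For every MDP, the projected procedure converges to $Q^*$ almost surely under (5).*

*(b) Suppose that*
$$
\int_1^\infty\frac{R\,dR}{W(R)^2}=\infty. \tag{6}
$$
*Then, for every MDP and every $Q_0$, procedure (4) converges to $Q^*$ almost surely under (5).*

*(c) Suppose that (6) fails. Then there are a deterministic MDP with three states and one action, and deterministic rates in $[0,1]$ satisfying (5), for which (4) is unbounded when run along the trajectory from $Q_0=0$.*

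The prospect function satisfies (6) exactly when $\zeta_+,\zeta_-\le1$, the range usually found in experiments [4]. The entropic function never does. The threshold lies strictly above linear growth: for $p\ge0$, the function $y\log^p(e+|y|)$ satisfies (6) exactly when $p\le1/2$.

*Remark 1.* The function $u(y)=y+y^3$ meets the hypotheses of the theorem on Q-learning in a ball in [1], once the radius is large, but it violates (6). That theorem thus needs a device, such as projection, that keeps the iterates in the ball.

For a quantitative statement, divide time into consecutive *rounds*, each ending as soon as every pair has been visited within it. Let $n_t$ be the number of rounds completed in the first $t$ updates.

**Theorem 2 (Finite-time bound).** *Let Assumption 1 hold, and put $U=\max_{|y|\le M+3K}|u(y)|$. Fix $\epsilon\in(0,K]$, $\nu\in(0,1)$ and an integer $T\ge2$. Let $\kappa>0$ satisfy $m(\delta)\ge\kappa\delta$ for $(1-\gamma)\epsilon/5\le\delta\le K$. Run the projected procedure with a constant rate*
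$$
0<\alpha\le\frac{\kappa(1-\gamma)^2\epsilon^2}{25\,U^2\log(2|\mathcal I|T^2/\nu)}.
$$
*Then, with probability at least $1-\nu$,*
$$
\|Q_t-Q^*\|\le\max\big\{\epsilon,\;3Ke^{-(1-\gamma)\kappa\alpha n_t/25}\big\}\qquad\text{for all }t\le T.
$$

Such a $\kappa$ always exists, because $m$ is positive and nondecreasing. At the largest permitted rate, accuracy $\epsilon$ takes $\tilde O\big(U^2\kappa^{-2}(1-\gamma)^{-3}\epsilon^{-2}\big)$ rounds. Any positive lower bound on the difference quotients of $u$ over $[-M-3K,M+3K]$ can serve as $\kappa$. The dependence on accuracy is therefore $\tilde O(\epsilon^{-2})$ for the entropic function and for (1) with $\zeta_\pm\le1$.

## III. Inverse Risk-Sensitive Reinforcement Learning

### A. The Optimization Problem

Let $u=u(y,\theta)$ depend on a parameter in an open set $\Theta\subset\mathbb R^d$. We write $Q^*_\theta$, $Y_i(\theta)$ and $\bar y(\theta)$ accordingly. As in [1], [6], the agent follows a Boltzmann policy $\pi_\theta(a|x)\propto\exp(\beta Q^*_\theta(x,a))$, with $\beta>0$ fixed. Given the frequencies $\omega(x,a)\ge0$ in the demonstrations, the aim is to minimize
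$$
\ell(\theta)=-\sum_{x,a}\omega(x,a)\log\pi_\theta(a|x).
$$
Let $D_1$ and $D_2$ denote differentiation in $y$ and in $\theta$.

**Assumption 2.** Each $u(\cdot,\theta)$ satisfies Assumption 1. The derivative $D_2u$ exists, and $u$ and $D_2u$ are continuous on $\mathbb R\times\Theta$.

No differentiability in $y$ is assumed. By monotonicity, $D_1u(y,\theta)$ exists for almost every $y$.

Fix an open interval $J$ containing $\bar y(\theta)$ for all $\theta\in\Theta$. For a given MDP, let $\Theta_J$ be the set of $\theta$ at which the closed support of every $Y_i(\theta)$ lies in $J$. This set is open (Appendix D). By (3), it equals $\Theta$ if $J$ contains every interval $[\bar y(\theta)-\Delta,\bar y(\theta)+\Delta]$.

### B. Gradient-Based Approach

The following theorem says that $Q^*_\theta$ is Lipschitz precisely when each change of parameter is dominated by a horizontal shift of $u$ together with a rescaling.

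**Theorem 3 (Lipschitz dependence).** *Let Assumption 2 hold and let $\Lambda>0$. The following are equivalent.*

*(i) For each $\theta\in\Theta$ and unit vector $h$, there is $b\in\mathbb R$ such that*
$$
D_2u(y,\theta)\cdot h\le\Lambda\,D_1u(y,\theta)+b\,u(y,\theta)\qquad\text{for almost every }y\in J. \tag{7}
$$

*(ii) For every MDP and every segment $[\theta,\theta']\subset\Theta_J$,*
$$
\|Q^*_\theta-Q^*_{\theta'}\|\le\frac{\Lambda}{1-\gamma}\|\theta-\theta'\|.
$$

*(iii) Statement (ii) holds for all MDPs with one state, one action and two reward values.*

To compute the gradient we add a nondegeneracy condition. It imposes no upper bound and no uniform lower bound on the slope.

**Assumption 3.** There is a Borel set $N\subset\mathbb R$ of measure zero such that, for all $\theta\in\Theta$ and $y\in J\setminus N$,
$$\liminf_{s\to0}\frac{u(y+s,\theta)-u(y,\theta)}{s}>0.$$

Call $x'$ a *successor* of $i$ if $\mu_i(X'=x')>0$. For each successor, put
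$$
c_{i,x'}(\theta)=\gamma V^*_\theta(x')-Q^*_\theta(i),\qquad G_{i,x'}(c,\theta)=\mathbb E_i\big[u(r+c,\theta)\mathbf 1\{X'=x'\}\big].
$$
The successor is *regular* at $\theta\in\Theta_J$ if $\mu_i(X'=x',\,Y_i(\theta)\in N)=0$ and the derivative
$$w_{i,x'}=D_1G_{i,x'}(c_{i,x'}(\theta),\theta)$$
exists and is finite. In that case $w_{i,x'}>0$, by Assumption 3 and Fatou's lemma. Otherwise the successor is *singular*.

Define a probability vector $p_\theta(\cdot|i)$ and a vector $g_\theta(i)\in\mathbb R^d$ as follows.

- If all successors of $i$ are regular, put
$$
p_\theta(x'|i)=\frac{w_{i,x'}}{\sum_{x''}w_{i,x''}},\qquad g_\theta(i)=\frac{\mathbb E_iD_2u(Y_i(\theta),\theta)}{\sum_{x''}w_{i,x''}}.
$$
- Otherwise, let $p_\theta(\cdot|i)$ be the point mass at any singular successor, and put $g_\theta(i)=0$.

Choose any greedy actions $a^*_{x'}\in\arg\max_aQ^*_\theta(x',a)$. For $\phi:\mathcal I\to\mathbb R^d$, define
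$$
(S_\theta\phi)(i)=g_\theta(i)+\gamma\sum_{x'}p_\theta(x'|i)\,\phi(x',a^*_{x'}). \tag{8}
$$

**Theorem 4 (Gradient).** *Let Assumptions 2 and 3 and statement (i) of Theorem 3 hold. For every MDP, and however the choices above are made, the following hold.*

*(a) For every $\theta\in\Theta_J$, the map $S_\theta$ is a $\gamma$-contraction in the norm $\max_i\|\phi(i)\|$. Its fixed point $\phi_\theta$ has norm at most $\Lambda/(1-\gamma)$.*

*(b) For every Lipschitz curve $\theta:[0,1]\to\Theta_J$ and every $i$,*
$$
\frac d{dt}Q^*_{\theta(t)}(i)=\phi_{\theta(t)}(i)\cdot\dot\theta(t)\qquad\text{for almost every }t.
$$

*(c) For almost every $\theta\in\Theta_J$, the map $\theta\mapsto Q^*_\theta$ is differentiable, with gradient $\phi_\theta$.*

Suppose, as in [1], that $u$ is $C^1$ and that $D_1u>0$ on an interval containing the temporal differences. Then (7) holds locally with $b=0$, and we may take $N=\emptyset$. All successors are regular, and $\phi=S_\theta\phi$ is the equation of [1] with each row normalized. Theorems 3 and 4 therefore contain that result. They also cover the case it leaves out.

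**Corollary 1 (Prospect agents).** *Let $v$ be given by (1), with $\theta=(k_+,k_-,\zeta_+,\zeta_-)$ and any fixed $v_0$. For every MDP, $Q^*_\theta$ is locally Lipschitz on $(0,\infty)^4$, and parts (b) and (c) of Theorem 4 hold there with $N=\{0\}$.*

For prospect agents with finitely many reward values, (8) is explicit. A successor is singular exactly when one of its possible temporal differences equals zero. For a regular successor, $w_{i,x'}=\mathbb E_i[D_1u(Y_i,\theta)\mathbf 1\{X'=x'\}]$.

### C. Complexity and Convergence

By Theorem 4(a), $n$ applications of $S_\theta$ to zero give $\phi_\theta$ up to an error of $\gamma^n\Lambda/(1-\gamma)$. The contraction modulus obtained in [1] is at least $1-(1-\gamma)\varepsilon/L$. For $\zeta_\pm<1$, it tends to one as the regularization of (1) is removed.

Theorem 4 also yields a guarantee for the outer iteration. Parametrize (1) by $\theta=(\log k_\pm,\log\zeta_\pm)\in\mathbb R^4$, and put
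$$
\Gamma(\theta)=-\beta\sum_{x,a}\omega(x,a)\Big(\phi_\theta(x,a)-\sum_{a'}\pi_\theta(a'|x)\phi_\theta(x,a')\Big).
$$

**Corollary 2.** *Suppose the rewards take finitely many values. Let*
$$\theta_{k+1}=\theta_k-\eta_k\Gamma(\theta_k+\rho_k\xi_k),$$
*where the $\xi_k$ are independent and uniform on the unit ball. Let $\rho_k,\eta_k>0$ be deterministic, with $\rho_k\to0$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Almost surely on the event that $(\theta_k)$ is bounded, $\ell(\theta_k)$ converges and every limit point of $(\theta_k)$ is Clarke critical for $\ell$.*

## IV. Examples

### A. Absorbing States

Consider a greedy pair $i$ at an absorbing state with a deterministic reward, as in the Grid World of [1]. Take (1) with $v_0=0$. Then $Y_i(\theta)=0$ for *every* $\theta$, so the singularity cannot be avoided by discarding a null set of parameters.

At this pair, the equation of [1] is undefined if $\zeta_\pm<1$, and it reads $\phi(i)=\phi(i)$ if $\zeta_\pm>1$. In (8) the successor is singular. Choosing $i$ as the greedy pair gives $\phi(i)=\gamma\phi(i)$, and hence the correct gradient, zero.

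### B. A Repeated Gamble

Take one state, one action, and equally likely rewards $\pm1$. Let $v_0=0$ and $\zeta_\pm=\zeta$. Then
$$Q^*=\frac z{1-\gamma},\qquad z=\tanh\frac{\log(k_+/k_-)}{2\zeta}.$$
For the parameter $\log k_+$, the definition of $g$ gives $g=(1-z^2)/(2\zeta)$. The fixed point $g/(1-\gamma)$ agrees with direct differentiation.

### C. The Role of Condition (7)

The smooth family $u(y,\theta)=y^3-\theta$ gives $Q^*_\theta=-\theta^{1/3}/(1-\gamma)$ when all rewards vanish. Smoothness alone therefore does not give Lipschitz dependence.

For $u(y,\theta)=e^\theta(y^3-1)$, the ratio $D_2u/D_1u$ is unbounded near $y=0$, yet $Q^*_\theta$ is constant in $\theta$. The multiplier $b$ therefore cannot be omitted from (7).

## V. Related Work

The closest work is [1], whose gradient argument builds on the risk-neutral one of Neu and Szepesvári [6]. Tian et al. [17] obtain value gradients for a different model based on cumulative prospect theory, using a smoothed maximum and a restriction on the rewards. The nonsmooth implicit function theorem of Bolte et al. [20] also gives chain rules along curves, and Theorem 4(b) is modeled on that form of conclusion. Their theorem requires a locally Lipschitz defining equation with invertible generalized Jacobians, and both requirements can fail for (1).

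Two ideas in our treatment of the inverse problem have classical sources. The construction of $b$ from two-point lotteries is an infinitesimal version of the comparison of deviation means by Daróczy and Páles [18]; see also [19]. The vanishing of a derivative on the preimage of a null set underlies the chain rule of Serrin and Varberg [21].

For the forward problem, [2] assumes two-sided slope bounds and suggests truncating or approximating value functions that violate them. Local slope bounds are used in [1]. Slope bounds also appear in the shortfall guarantees of Wang and Delage [14] for the average-cost problem. For exponential utility, Thoppe et al. [12] and Naskar et al. [13] prove convergence and $\tilde O(t^{-1/2})$ rates for recursions designed for that utility.

In scalar stochastic approximation, convergence under linear growth goes back to Blum [9]. We know of no earlier criterion of the form (6). Lemma 1 below adapts the shrinking-box argument of Tsitsiklis [8]. Discontinuous updates have also been analyzed in quantile temporal-difference learning [10], where Cheng et al. [11] use monotonicity to obtain finite-time bounds.

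For $u(y)=y$, Theorem 2 gives the $(1-\gamma)^{-5}\epsilon^{-2}$ scaling of [15]. It does not reach the sharper risk-neutral scaling of [16].

## VI. Discussion

Lipschitz dependence in the inverse problem is governed by (7), and convergence in the forward problem by (6). Both conditions are exact. The prospect function always satisfies the first locally, and it satisfies the second when $\zeta_\pm\le1$.

Some questions remain. We do not claim that Assumption 3 is necessary. Theorem 4 uses the exact $Q^*_\theta$ and does not quantify the effect of numerical error near a singular successor. Corollary 2 gives criticality, not global optimality. The rates in Theorem 1(c) are irregular, and the threshold for a fixed schedule such as $1/t$ may differ from (6).

## Appendix

### A. A Comparison Lemma

Put $e_t=Q_t-Q^*$ and $Z_t=r_t+\gamma V^*(x'_t)-Q^*(i_t)$. Given $\mathcal F_t$, the variable $Z_t$ has the law of $Y_{i_t}$. Moreover,
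$$
|y_t-Z_t+e_t(i_t)|\le\gamma\|e_t\|. \tag{9}
$$
The next lemma is pathwise and applies with or without projection.

**Lemma 1.** *Let $H,m>0$, let $\delta=(1-\gamma)H/5$, and let $t_0\le t_1\le\infty$ with $t_0$ finite. Suppose that $\|e_{t_0}\|\le H$ and that the following hold.*

*(C1) For all $i$, all $\sigma\in\{-1,1\}$ and all integers $t_0\le s\le t\le t_1$,*
$$\sum_{k=s}^{t-1}\alpha_k(i)\big(\sigma u(Z_k-\sigma\delta)+m/2\big)\le\delta.$$

*(C2) If $t_0\le t<t_1$ and $\|e_t\|\le2H$, then $\alpha_t|u(y_t)|\le\delta$.*

*Then, for all $i$ and all integers $t_0\le t\le t_1$,*
$$
|e_t(i)|\le\max\Big\{H-\delta,\;H+\delta-\frac m2\sum_{k=t_0}^{t-1}\alpha_k(i)\Big\}.
$$

*Proof.* We use induction on $t$, so we may assume $\|e_k\|\le H+\delta$ for $t_0\le k<t$. Fix $i$ and $\sigma$. Put $z_k=\sigma e_k(i)$ and $\bar z=\gamma(H+\delta)+\delta$. Then $\bar z+2\delta\le\gamma H+4\delta=H-\delta$.

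The projection interval, if there is one, contains $Q^*(i)$. Hence
$$z_{k+1}\le\max\{0,\;z_k+\alpha_k(i)\sigma u(y_k)\}.$$
For $t_0\le k<t$ there are two cases.

- If $z_k\le\bar z$, then (C2) gives $z_{k+1}\le\bar z+\delta$.
- If $z_k>\bar z$ and $i_k=i$, then (9) gives $\sigma y_k\le\sigma Z_k-\delta$. Thus $\sigma u(y_k)\le\sigma u(Z_k-\sigma\delta)$.

If $z_t\le\bar z$, the bound holds. Otherwise let $s\ge t_0$ be the least index such that $z_k>\bar z$ for all $s\le k\le t$. The second case and (C1) give
$$z_t\le z_s+\delta-\frac m2\sum_{k=s}^{t-1}\alpha_k(i).$$
If $s=t_0$, then $z_s\le H$ and the bound follows. If $s>t_0$, the first case gives $z_s\le\bar z+\delta$, so $z_t\le H-\delta$. ∎

### B. Proof of Theorem 1

*The noise.* Fix $i$, $\sigma$ and a rational $\delta>0$. The variables $\xi_k=\sigma u(Z_k-\sigma\delta)$ are uniformly bounded and have conditional mean at most $-m(\delta)$. The series
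$$\sum_k\alpha_k(i)\big(\xi_k-\mathbb E[\xi_k|\mathcal F_k]\big)$$
converges almost surely. Indeed, stopping it before $\sum_k\alpha_k(i)^2$ exceeds a given integer produces an $L^2$-bounded martingale.

Thus (C1) holds with $m=m(\delta)$ and $t_1=\infty$ for all large $t_0$. By monotonicity of $u$, (C1) remains true if $\delta$ is increased with $m$ fixed. From now on, fix a sample path on which (5) holds and this conclusion holds for every rational $\delta>0$.

*Bounded paths converge.* Suppose $H^*=\limsup_t\|e_t\|\in(0,\infty)$. Choose $H>H^*$ such that $H-\delta<H^*$, where $\delta=(1-\gamma)H/5$. For large $t_0$ we have $\|e_{t_0}\|\le H$, and (C1) holds for some $m>0$. Condition (C2) also holds for large $t_0$, since $\alpha_t\to0$. Lemma 1 and (5) give $H^*\le H-\delta$, a contradiction. This proves (a) and reduces (b) to boundedness.

*Boundedness under (6).* Choose $\tau_0$ so that (C1) holds from $\tau_0$ onward with $\delta=1$. Put $H_0=\max\{\|e_{\tau_0}\|,\Delta,5/(1-\gamma)\}$. If $H\ge H_0$ and $\|e_t\|\le2H$, then (3) and (9) give $|y_t-\bar y|\le5H$, and so $|u(y_t)|\le W(5H)$.

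Given $\tau_n$ and $H_n\ge H_0$ with $\|e_{\tau_n}\|\le H_n$, let $s_n$ be the first $t\ge\tau_n$ such that
$$\alpha_tW(5H_n)>(1-\gamma)H_n/5.$$
Lemma 1 gives $\|e_t\|\le2H_n$ for $\tau_n\le t\le s_n$. If $s_n=\infty$, the path is bounded. Otherwise put
$$\tau_{n+1}=s_n+1,\qquad H_{n+1}=2H_n+\alpha_{s_n}W(5H_n).$$
Then $\|e_{\tau_{n+1}}\|\le H_{n+1}$. The definition of $s_n$ gives $H_{n+1}\le\frac{11}{1-\gamma}\alpha_{s_n}W(5H_n)$. Since $W$ is increasing,
$$
\int_{5H_n}^{5H_{n+1}}\frac{R\,dR}{W(R)^2}\le\frac{(5H_{n+1})^2}{2W(5H_n)^2}\le\frac12\Big(\frac{55}{1-\gamma}\Big)^2\alpha_{s_n}^2.
$$
Suppose every $s_n$ is finite. Then $H_n\to\infty$ and the times $s_n$ are distinct. Summing over $n$ contradicts (6), because $\sum_t\alpha_t^2<\infty$. This proves (b).

*Divergence when (6) fails.* Take the states $\mathbb Z/3$, the transitions $j\to j+1$, and the constant reward $\bar y$. After translating $u$, we may assume $\bar y=0$. Put $R_k=2^kR_*$, with $R_*$ large. Since
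$$\int_{R_k/2}^{R_k}\frac{R\,dR}{W(R)^2}\ge\frac38\,\frac{R_k^2}{W(R_k)^2},$$
the sum $\sum_kR_k^2/W(R_k)^2$ is finite and tends to zero as $R_*\to\infty$.

We divide time into blocks $n=0,1,\dots$. In block $n$, only state $n\bmod3$ receives nonzero rates. Let $q_n$ be its Q-value at the end of that block. Initialize states $0,1,2$ with $q_{-3},q_{-2},q_{-1}$, where $q_n=(-1)^n4R_*/\gamma^2$ for $n<0$. In block $n$, the active entry starts at $q_{n-3}$ and has the fixed target $\gamma q_{n-2}$. Its temporal difference evolves by $y\mapsto y-\alpha u(y)$.

Consider this recursion from a value $y^0$. Let $0<\eta<|y^0|$, and use a constant rate $\alpha\le1$ with $\alpha W(|y^0|)\le\eta$. While $|y|>\eta$, each step preserves the sign and reduces $|y|$ by at least $\alpha\min\{u(\eta),-u(-\eta)\}$. Once $|y|\le\eta$, this remains true. The total rate needed to reach $|y|\le\eta$ is bounded independently of $\alpha$. By taking $\alpha$ small, we can therefore do either of the following with an arbitrarily small sum of squared rates:

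- reach $|y|=\eta$ exactly, with the sign unchanged, by shortening the last step;
- spend a total rate of at least one and finish with $|y|\le\eta$.

We use two types of block. A *slow* block takes the second option with $\eta=\gamma|q_{n-2}|/2$. A *fast* block at scale $R$ takes the first option with $\eta=R$, and then makes one step of rate $(C+1)R/|u(y)|$, where $C=64/\gamma^5$. This last step overshoots the target by $CR$.

Both types preserve the properties $\operatorname{sign}q_n=(-1)^n$ and $|q_n|\ge\frac\gamma2|q_{n-2}|$. A fast block also gives $|q_n|\ge CR$. Put $z_n=\max\{|q_{n-2}|,|q_{n-3}|\}$. Then $z_{n+1}\ge\frac\gamma2z_n$. The initial temporal difference of block $n$ is $\gamma q_{n-2}-q_{n-3}$, which has sign $(-1)^n$ and modulus at least $\gamma z_n$.

We arrange inductively that $z_{6k}\ge4R_k/\gamma^2$. This holds for $k=0$. If it holds for $k$, then blocks $6k$ and $6k+1$ begin with temporal differences at least $2R_k$ and at most $-2R_k$, respectively. If $u(R_k)\ge W(R_k)/2$, make block $6k$ fast at scale $R_k$. Otherwise $-u(-R_k)\ge W(R_k)/2$, and we make block $6k+1$ fast at that scale. The other five blocks among $6k,\dots,6k+5$ are slow. Then $z_{6k+3}\ge CR_k$, so
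$$z_{6k+6}\ge(\gamma/2)^3CR_k=4R_{k+1}/\gamma^2.$$
The iterates are thus unbounded.

Each state receives a total rate of at least one in every group of six blocks. The $k$-th overshooting step has rate at most $2(C+1)R_k/W(R_k)$. Taking $R_*$ large and the other steps small gives $\sum_t\alpha_t^2\le1$, so (5) holds and all rates lie in $[0,1]$.

Finally, add $\gamma Q_0(j+1)-Q_0(j)$ to the reward at state $j$. The iterates of this new MDP, started at zero, are $Q_t-Q_0$. This proves (c). ∎

### C. Proof of Theorem 2

Put $\delta_*=(1-\gamma)\epsilon/5$. Since $\kappa\delta_*\le m(\delta_*)\le U$, the bound on $\alpha$ gives $\alpha U\le\delta_*$ and $\alpha\kappa\le1$. Define
$$H_j=2K\Big(1-\frac{1-\gamma}5\Big)^j,\qquad\delta_j=\frac{(1-\gamma)H_j}5.$$
Consider the indices $0\le j<T$ with $H_j\ge\epsilon$. For these, $\delta_*\le\delta_j\le K$. Condition (C2) holds because $|u(y_t)|\le U$.

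Fix such a $j$, together with $i$, $\sigma$ and $s<T$. The variable $\xi_k=\sigma u(Z_k-\sigma\delta_j)$ lies in $[-U,U]$ and has conditional mean at most $-\kappa\delta_j$. With $\lambda=\kappa\delta_j/U^2$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\lambda(\xi_k+\kappa\delta_j/2)}\,\big|\,\mathcal F_k\big]\le e^{-\lambda\kappa\delta_j/2+\lambda^2U^2/2}=1.$$
The maximal inequality for nonnegative supermartingales yields
$$
\Pr\Big(\exists\,t\ge s:\ \sum_{k=s}^{t-1}\alpha_k(i)\big(\xi_k+\kappa\delta_j/2\big)>\delta_j\Big)\le e^{-\kappa\delta_j^2/(\alpha U^2)}\le\frac\nu{2|\mathcal I|T^2}.
$$
By a union bound, with probability at least $1-\nu$, condition (C1) holds on $[0,T]$ with $(\delta,m)=(\delta_j,\kappa\delta_j)$ for all these $j$.

Let $n_*=\lceil4/(\alpha\kappa)\rceil\le5/(\alpha\kappa)$. On this event, suppose the error is at most $H_j$ at the start of a round. By Lemma 1, it is at most $H_{j+1}$ after $n_*$ further rounds, and it remains so until time $T$. Since $\|e_0\|\le H_0$, induction gives
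$$\|e_t\|\le\max\{\epsilon,H_{\lfloor n_t/n_*\rfloor}\}.$$
Finally, $H_{\lfloor n_t/n_*\rfloor}\le2e^{1/5}Ke^{-(1-\gamma)\kappa\alpha n_t/25}$ and $2e^{1/5}<3$. ∎

### D. Proof of Theorem 3

*Continuity.* For bounded $Y$ and $\eta>0$, the numbers $\mathbb E\,u(Y-\mathcal V_\theta(Y)\pm\eta,\theta')$ keep their strict signs for $\theta'$ near $\theta$. Thus $\mathcal V_\theta(Y)$ is continuous in $\theta$. Since
$$\|Q^*_{\theta'}-Q^*_\theta\|\le\frac{\|B_{\theta'}Q^*_\theta-Q^*_\theta\|}{1-\gamma},$$
so is $Q^*_\theta$. The support of $Y_i(\theta)$ is a finite union of fixed compact sets, translated by the continuous functions $c_{i,x'}(\theta)$. Hence $\Theta_J$ is open.

*(i) implies (ii).* For $\theta,h,b$ as in (7), put $\psi(y)=D_2u(y,\theta)\cdot h-b\,u(y,\theta)$. The integral of the derivative of an increasing function is at most its increment. Therefore
$$
\int_{y_1}^{y_2}\psi(y)\,dy\le\Lambda\big(u(y_2,\theta)-u(y_1,\theta)\big)\qquad\text{for }[y_1,y_2]\subset J. \tag{10}
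$$

The multipliers are locally bounded in $\theta$, uniformly in $h$. To see this, choose nondegenerate compact intervals $J_-,J_+\subset J$ strictly to the left and right of $\bar y(\theta)$. For parameters in a small closed ball about $\theta$, the function $\pm u$ has a positive lower bound on $J_\pm$, and $u$ and $D_2u$ are bounded there. Then (10) on $J_+$ bounds $b$ from below, and (10) on $J_-$ bounds it from above. Write $|b|\le\bar b$ on this ball.

Fix $\theta\in\Theta_J$, a pair $i$ and a unit vector $h$. For small $s\ge0$, define
$$f(s)=\mathbb E_i\,u(Y_i(\theta)-\Lambda s,\;\theta+sh).$$
This function is continuous, and $f(0)=0$. Fix a small $s$, put $Z=Y_i(\theta)-\Lambda s$ and $\theta'=\theta+sh$, and let $b,\psi$ correspond to $(\theta',h)$. By uniform continuity on compact sets and (10), as $\tau\downarrow0$,
$$
\begin{aligned}
f(s+\tau)-f(s)&=\tau\,\mathbb E_iD_2u(Z,\theta')\cdot h-\mathbb E_i\big[u(Z,\theta')-u(Z-\Lambda\tau,\theta')\big]+o(\tau)\\
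&\le\tau\,\mathbb E_iD_2u(Z,\theta')\cdot h-\tau\,\mathbb E_i\psi(Z)+o(\tau)\\
&=\tau\,b\,f(s)+o(\tau).
\end{aligned}
$$
Thus the upper right Dini derivative of $f$ is at most $\bar b|f|$. It follows that $e^{-\bar bs}f(s)$ is nonincreasing on any interval where $f>0$. Since $f(0)=0$, we conclude that $f(s)\le0$ for all small $s$.

This holds for every $i$, and it says that $B_{\theta+sh}Q^*_\theta\le Q^*_\theta+\Lambda s$. By (2),
$$Q^*_{\theta+sh}\le Q^*_\theta+\frac{\Lambda s}{1-\gamma}.$$
So the continuous function $Q^*_\theta(i)$ has upper Dini derivative at most $\Lambda/(1-\gamma)$ in every unit direction, at every point of $\Theta_J$. Applying this in both directions along a segment proves (ii).

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Fix $\theta$ and $h$. Let $y_-<\bar y(\theta)<y_+$ be points of $J$ at which $u(\cdot,\theta)$ is differentiable. Consider the one-state MDP whose reward equals $y_\pm$ with probabilities proportional to $1/|u(y_\pm,\theta)|$.

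Here $Q^*_{\theta'}=\mathcal V_{\theta'}(r)/(1-\gamma)$ and $\mathbb E\,u(r,\theta)=0$. Hence $Q^*_\theta=0$ and $\theta\in\Theta_J$. By (iii), $\mathcal V_{\theta+sh}(r)\le\Lambda s$ for small $s>0$. Equivalently, $\mathbb E\,u(r-\Lambda s,\theta+sh)\le0$.

Put $\chi(y)=D_2u(y,\theta)\cdot h-\Lambda D_1u(y,\theta)$. Differentiating at $s=0$ gives $\mathbb E\chi(r)\le0$, that is,
$$\frac{\chi(y_+)}{u(y_+,\theta)}\le\frac{\chi(y_-)}{u(y_-,\theta)}.$$
Choose a real $b$ between the supremum of the left side over $y_+$ and the infimum of the right side over $y_-$. Then $\chi\le b\,u$ almost everywhere on $J$, which is (7). ∎

### E. Proof of Theorem 4

We need to know that $c_{i,x'}$ has zero derivative almost everywhere on the set where $x'$ is singular. The nondifferentiability set of $G_{i,x'}(\cdot,\theta)$ may depend on $\theta$, and the following lemma allows for this.

**Lemma 2.** *Let $G:\mathbb R\times\Theta\to\mathbb R$ be nondecreasing in its first argument, with $G$ and $D_2G$ continuous. Let $N'\subset\mathbb R$ be a null set, and let $c:[0,1]\to\mathbb R$ and $\theta:[0,1]\to\Theta$ be Lipschitz. For almost every $t$ with $\dot c(t)\ne0$, we have $c(t)\notin N'$, and $D_1G(c(t),\theta(t))$ exists and is finite.*

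*Proof.* Outside a set of arbitrarily small measure, a Lipschitz function and its derivative agree with a $C^1$ function and its derivative [22, Sec. 6.6]. We may therefore assume that $c$ is $C^1$. The set $\{\dot c\ne0\}$ is then covered by countably many compact intervals on which $c$ is bi-Lipschitz. Work on one such interval. There $c^{-1}$ preserves null sets, which proves the claim about $N'$.

Put $\vartheta=\theta\circ c^{-1}$ and $F(z)=G(z,\vartheta(z))$. The curve $\vartheta$ is Lipschitz, and $D_2G$ is bounded on compact sets. Hence, for some constant $C$ and all $z'>z$,
$$F(z')-F(z)\ge G(z,\vartheta(z'))-G(z,\vartheta(z))\ge-C(z'-z).$$
So $F(z)+Cz$ is monotone, and $F$ is differentiable almost everywhere. At a point where both $F$ and $\vartheta$ are differentiable, continuity of $D_2G$ gives
$$
\begin{aligned}
G(z+s,\vartheta(z))-G(z,\vartheta(z))&=F(z+s)-F(z)-\big[G(z+s,\vartheta(z+s))-G(z+s,\vartheta(z))\big]\\
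&=s\big(F'(z)-D_2G(z,\vartheta(z))\cdot\vartheta'(z)\big)+o(s).
\end{aligned}
$$
Thus $D_1G(z,\vartheta(z))$ exists and is finite for almost every $z$, and hence for almost every $t$. ∎

*Proof of Theorem 4(a).* Each $p_\theta(\cdot|i)$ is a probability vector, so $S_\theta$ is a $\gamma$-contraction. It suffices to show $\|g_\theta(i)\|\le\Lambda$ when all successors of $i$ are regular. Apply (10) on $[Y_i,Y_i+\tau]$, take expectations, divide by $\tau$, and let $\tau\downarrow0$. Since $\mathbb E_iu(Y_i,\theta)=0$, we obtain
$$\mathbb E_iD_2u(Y_i,\theta)\cdot h\le\Lambda\sum_{x'}w_{i,x'}$$
for every unit vector $h$. ∎

*Proof of Theorem 4(b).* By Theorem 3, the functions $Q^*$, $V^*$ and $c_{i,x'}$ are Lipschitz along the curve. By Fubini's theorem, the set $N'_i=\{c:\mu_i(r+c\in N)>0\}$ is null. Apply Lemma 2 to each $G_{i,x'}$ with this null set. For almost every $t$, we obtain the following property:

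$(*)$ The curve $\theta$ and the functions $Q^*$, $V^*$ along it are differentiable at $t$, and $\dot c_{i,x'}=0$ whenever $x'$ is a singular successor of $i$.

Fix such a $t$. For any greedy action, the function $V^*(x')-Q^*(x',a^*_{x'})$, with that action held fixed, is nonnegative and vanishes at $t$. Hence $\dot V^*(x')=\dot Q^*(x',a^*_{x'})$.

If $i$ has a singular successor $x'$, then $\dot c_{i,x'}=0$ says that $\dot Q^*(i)=\gamma\dot Q^*(x',a^*_{x'})$.

If all successors of $i$ are regular, then each $G_{i,x'}$ is jointly differentiable at $(c_{i,x'}(\theta),\theta)$. Indeed, $D_1G_{i,x'}$ exists there and $D_2G_{i,x'}$ is continuous. Differentiating the optimality equation $\sum_{x'}G_{i,x'}(c_{i,x'}(\theta),\theta)=0$ gives
$$
\sum_{x'}w_{i,x'}\big(\gamma\dot Q^*(x',a^*_{x'})-\dot Q^*(i)\big)+\mathbb E_iD_2u(Y_i,\theta)\cdot\dot\theta=0.
$$

In both cases,
$$\dot Q^*(i)=g_\theta(i)\cdot\dot\theta+\gamma\sum_{x'}p_\theta(x'|i)\,\dot Q^*(x',a^*_{x'}).$$
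This linear system has a unique solution, and $\phi_\theta\cdot\dot\theta$ solves it. ∎

*Proof of Theorem 4(c).* Fix $i$, a successor $x'$ and a coordinate $k$. Consider the set of $\theta\in\Theta_J$ at which $x'$ is singular and $\partial c_{i,x'}/\partial\theta_k$ exists and is nonzero. This set is Borel. By Lemma 2, it meets every line in the $k$-th coordinate direction in a null set. It is therefore null, by Fubini's theorem.

By Rademacher's theorem, $Q^*$ and $V^*$ are differentiable almost everywhere. At almost every $\theta$, then, $(*)$ holds along each coordinate line through $\theta$. The computation in part (b) identifies every partial derivative with the corresponding component of $\phi_\theta$. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* As $y\to0$, both $|y|^\zeta$ and $|y|^\zeta\log|y|$ tend to zero, locally uniformly in $\zeta>0$. Hence Assumption 2 holds. Assumption 3 holds with $N=\{0\}$.

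For $y\ne0$, let $(k,\zeta)$ be the parameters belonging to the sign of $y$. The derivatives in the other two parameters vanish, and
$$
\frac{\partial u/\partial k}{D_1u}=\frac y{k\zeta},\qquad\frac{\partial u/\partial\zeta}{D_1u}=\frac{y\log|y|}\zeta.
$$
Let $\Theta$ be an open ball with compact closure in $(0,\infty)^4$. By (3), there is a bounded $J$ with $\Theta_J=\Theta$. Both ratios are bounded on $(J\setminus\{0\})\times\Theta$, so (7) holds with $b=0$. Theorems 3 and 4 apply on each such ball, and countably many of these balls cover $(0,\infty)^4$. ∎

For Corollary 2 we use the following result of Davis et al. [7, Thm. 3.2 and Sec. 5]. Here $\partial f$ is the Clarke subdifferential.

**Proposition 1** ([7]). *Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, bounded below, and definable in an o-minimal structure. Let $\theta_{k+1}=\theta_k-\eta_kd_k$, with $\eta_k>0$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Suppose that $(\theta_k)$ and $(d_k)$ are bounded, and that $\operatorname{dist}(d_{k_j},\partial f(\bar\theta))\to0$ along every subsequence with $\theta_{k_j}\to\bar\theta$. Then $f(\theta_k)$ converges, and every limit point $\bar\theta$ satisfies $0\in\partial f(\bar\theta)$.*

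*Proof of Corollary 2.* The loss is nonnegative, and it is locally Lipschitz by Corollary 1. The graph of $\theta\mapsto Q^*_\theta$ is the solution set of the finitely many optimality equations. With finitely many reward values, these equations are built from arithmetic operations, order comparisons, $\exp$ and $\log$. Thus $\ell$ is definable in the real exponential field, which is o-minimal [23].

Each point $\theta_k+\rho_k\xi_k$ has a density conditionally on the past. By Theorem 4(c), almost surely every direction $d_k=\Gamma(\theta_k+\rho_k\xi_k)$ is the true gradient of $\ell$ at that point. If $(\theta_k)$ is bounded, so is $(d_k)$. The distance condition follows from $\rho_k\to0$ and the closedness of the graph of $\partial\ell$. Proposition 1 now applies to each such sample path. ∎
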